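# Today, Tomorrow, or Never: Minimax Timing of Living-Donor Transplantation from Prognoses Alone

Claude

*Autonomous unpublished manuscript*

Optimal policies for timing a living-donor transplant are computed from a model of disease progression, whereas clinicians usually have only prognoses. We determine exactly how much deciding from prognoses costs in the worst case. Health may follow any stochastic process, provided that expected rewards are finite and that the expected discounted posttransplant reward never rises with delay and tends to zero. We build a score from three correct forecasts: the outcomes of transplanting today, tomorrow, and never. A randomized control limit on this score earns at least a fraction $1/(1+\kappa)\approx0.8237$ of the optimal expected reward, where $\kappa=e^{v-2}$ and $v$ solves $e^v=\int_v^1e^s\,ds/s$. No rule based on these forecasts can guarantee more, even if it also sees the forecast for every other transplant date. We find the exact minimax loss for every initial prognosis and show that relative forecast errors have an effect that does not grow with the horizon.

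*Key words:* medical decision making; optimal stopping; control-limit policy; minimax regret; survival benefit; liver transplantation

## 1. Introduction

A patient with a living donor can choose the date of her liver transplant. An early operation gives up time that she could have lived with her own liver. A late one exposes her to death while waiting and to a worse surgical outcome.

Alagoz et al. (2004) formulate this choice as a Markov decision process, which they call the living-donor model (LDM). They give conditions under which a *control-limit policy* is optimal: transplant once a health score reaches a threshold. Their approach needs a completely ordered health state that is Markov, together with its transition matrix. None of their 840 clinical instances satisfies the conditions exactly.

Clinical research mostly supplies information of another kind. It estimates short-term mortality and survival with and without a transplant (Merion et al. 2005, Schaubel et al. 2009). Such prognoses describe the outcomes of fixed plans. They do not say how the prognosis itself will evolve, which is what determines the value of waiting.

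This gap matters. Consider the rule that transplants as soon as doing so increases life expectancy. Suppose a patient is certain to remain stable for ten years, and would live slightly more than ten years after a transplant at any time in that period. The rule operates at once and obtains about half of her attainable lifetime.

Our purpose is to find the best rule that uses prognoses alone. We compare it with a decision maker who knows the true law of the disease and acts optimally. Table 1 gives the guarantees, each of which is best possible for its class.

**Table 1. Largest Fraction of the Optimal Reward That Can Be Guaranteed Under Assumptions 1 and 2**

| Forecasts available in each period | Type of rule | Fraction |
|---|---|---|
| Today, tomorrow, never | Deterministic | $(\sqrt5-1)/2\approx0.618$ |
| Today, never | Randomized | $e/(e+1)\approx0.731$ |
| Today, tomorrow, never | Randomized | $1/(1+\kappa)\approx0.824$ |
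| Every fixed date, never | Randomized | $1/(1+\kappa)\approx0.824$ |

We do not assume that health is Markov, stationary, or ordered. Our substantive assumption is that postponement does not increase the expected discounted posttransplant reward, with death counted as zero. Except in Theorem 4, we also assume that the forecasts are correct given the information available to the optimal decision maker.

Later work on the LDM and related problems adds cadaveric offers (Alagoz et al. 2007) and risk sensitivity (Batun et al. 2018). Other studies derive general conditions for threshold policies (Oh and Özer 2016) or examine state aggregation (Pollack and Steimle 2024). All of these start from transition probabilities. Chen and Goldberg (2026) approximate general stopping problems, but require a simulator of the process.

The closest results come from online algorithms. Ma and Tzamos (2023) extend randomized ski rental (Karlin et al. 1994) to stopping a supermartingale of unknown law. When a transplant at least doubles life expectancy, our score follows their rule up to discretization and an initial probability of stopping. The bound $L/e$ below is therefore essentially theirs. The second row of Table 1 adapts the random thresholds of one-way trading (El-Yaniv et al. 2001) and of pricing without priors (Bergemann and Schlag 2008). Either method yields the fraction $e/(e+1)$ here.

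To our knowledge, the optimal rule, the full minimax loss function, the constant $\kappa$, and the redundancy of further forecasts are new. Our upper bound uses the general technique of deriving martingale inequalities from pathwise ones (Acciaio et al. 2013).

Section 2 formulates the model, and §3 states the results. Section 4 illustrates the rule, and §5 concludes. Proofs are in the appendix.

## 2. Model Formulation

Decisions are made at $t=0,1,\ldots$. The patient's record is an arbitrary filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial, and $E_t$ denotes expectation given $\mathcal F_t$. Rewards are nonnegative, adapted, discounted to time zero, and zero after death. We use the following notation.

$a_t$: Reward for waiting through period $t$.

$R_t$: Expected posttransplant reward if the transplant takes place at $t$.

$L_t=E_t\sum_{s\ge t}a_s$: Expected remaining reward if the transplant never takes place.

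$d_t=R_t-E_tR_{t+1}$: Expected posttransplant reward lost by postponing one period.

$z_t=R_t-L_t$: Survival benefit. We set $R_\infty=L_\infty=z_\infty=0$.

A policy is a possibly randomized stopping time $\tau\le\infty$. Its value and the optimal value are

$$V(\tau)=E\Big[\sum_{t<\tau}a_t+R_\tau\Big]=L_0+Ez_\tau,\qquad V^*=\sup_\tau V(\tau).\tag{1}$$

The *loss* of $\tau$ is $V^*-V(\tau)$.

The LDM is the case in which health $h_t$ is a finite Markov chain with matrix $P$, and $a_t=\lambda^tr(h_t,W)$ and $R_t=\lambda^tr(h_t,T)$. Here $\lambda$ is the discount factor, and $W$ and $T$ denote waiting and transplanting. The general model also allows vectors of laboratory values, dependence on the whole history, and withdrawal of the donor.

**Definition 1.** A *prognostic rule* decides at time $t$ using only $(L_s,R_s,d_s)_{s\le t}$ and independent randomization. The same rule must be used for every model.

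## 3. Structural Properties

The following assumptions hold unless stated otherwise.

**Assumption 1 (As1).** *$L_0<\infty$, each $R_t$ is integrable, and $ER_t\to0$.*

**Assumption 2 (As2).** *$d_t\ge0$ for all $t$.*

In the LDM, (As1) holds if $\lambda<1$ or if death is eventually certain. Assumption (As2) holds if health never improves and $r(h,T)$ is nonincreasing. It also holds for every $P$ if $r(h,T)$ is constant over the living states. In general it permits recovery, as long as recovery does not outweigh deterioration, mortality, and discounting on average.

The score is built from two fixed functions. Let

$$g(v)=e^{v-2}-\int_v^1\frac{e^{s-2}}{s}\,ds,\qquad0<v\le1.\tag{2}$$

This function is increasing, with $g(1)=1/e$, and has a unique zero $v_*\approx0.4583$. Define $u$ on $[0,1]$ by

$$u(g(v))=e^{v-2}\quad(v_*\le v\le1),\qquad u(x)=x\quad(1/e\le x\le1),\tag{3}$$

and let $\kappa=u(0)=e^{v_*-2}\approx0.2140$.

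**Definition 2.** The *urgency score* starts from $c_{-1}=0$. At time $t$, write $c=c_{t-1}$ and omit the subscript on the forecasts. If $z\le0$, set $c_t=y=c$. Otherwise, let $v$ be $z/L$ truncated to $[v_*,1]$, with $v=1$ if $L=0$, and set

$$y=\max\{c,g(v)\},\tag{4}$$

$$c_t=\max\{x\in[y,1]:\ u(x)(R-d)\le u(y)R+(x-y)z\}.\tag{5}$$

The policy with *control limit* $x$ is $\tau_x=\inf\{t:c_t>x\}$.

Step (4) raises the score to a floor determined by the relative survival benefit. Step (5) raises it further to account for the risk of waiting one more period. The score never decreases, and it moves only when the survival benefit is positive.

Define

$$\ell(L,R)=\min_{0\le y\le1}\{u(y)R-y(R-L)\}.\tag{6}$$

With $v=R/L-1$, this equals

$$\ell(L,R)=\begin{cases}\kappa R,&v\le v_*,\\ e^{v-2}R-g(v)(R-L),&v_*<v<1,\\ L/e,&v\ge1.\end{cases}$$

In particular, $\ell(L,R)\le\min\{\kappa R,L/e\}$. Theorems 1 and 2 are our main results.

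**Theorem 1.** *Let $X$ be uniform on $(0,1)$ and independent of the patient's record. In every model satisfying (As1) and (As2),*

$$V(\tau_X)\ge V^*-\ell(L_0,R_0).$$

*The rule that transplants immediately with probability $\kappa/(1+\kappa)$, and otherwise uses $\tau_X$, has value at least $V^*/(1+\kappa)$.*

Immediate transplantation corresponds to a negative control limit. By averaging, each guarantee is met in any given model by some deterministic limit. Randomization removes the need to know which limit that is.

**Theorem 2.** *For every prognostic rule and all $L_0,R_0,\epsilon>0$, there is an instance of the LDM with these initial forecasts in which the rule loses at least $\ell(L_0,R_0)-\epsilon$. No prognostic rule guarantees a fraction of $V^*$ greater than $1/(1+\kappa)$. Both statements hold for undiscounted instances with constant $r(h,W)$, nonincreasing $r(h,T)$, and an upper triangular matrix $P$ whose rows are stochastically increasing (IFR).*

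Thus $\ell$ is the exact minimax loss. The worst case already occurs among simple instances of the LDM, so allowing non-Markov or multidimensional health costs nothing more.

One might expect a complete survival curve to improve the guarantee. It does not.

**Theorem 3.** *Suppose that at each time $t$ a rule also sees $E_ta_{t+s}$ and $E_tR_{t+s}$ for every $s\ge0$. Over the models satisfying (As1) and (As2), it cannot guarantee a fraction of $V^*$ greater than $1/(1+\kappa)$. Nor can it guarantee a loss of at most $\kappa'R_0$ for any $\kappa'<\kappa$.*

Forecasts are estimated, and a daily rule may consult them thousands of times. The next theorem shows that their errors do not accumulate.

**Theorem 4.** *Suppose the score is computed from nonnegative adapted estimates $\hat L_t,\hat R_t,\hat d_t$, with $\hat d_t\le\hat R_t$, each having relative error at most $\epsilon$. Then $\tau_X$ loses at most*

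$$\ell(L_0,R_0)+C\epsilon(L_0+R_0),$$

*where $C$ is an absolute constant.*

The first two rows of Table 1 show that both randomization and the short-term forecast are needed.

**Proposition 5.** *Let $\varphi=(1+\sqrt5)/2$.*

*(a) Transplanting as soon as $R_t\ge\varphi L_t$ earns at least $V^*/\varphi$. No deterministic prognostic rule guarantees a greater fraction.*

*(b) Among randomized rules that see $L_t$ and $R_t$ but not $d_t$, the best guaranteed fraction is $e/(e+1)$.*

Finally, (As2) can be dropped if different quantities are forecast. Let $\gamma_t=a_t-d_t$ be the net advantage of waiting one period.

**Corollary 6.** *Assume (As1) and $E\sum_t|\gamma_t|<\infty$, but not (As2). Wait until $\nu=\inf\{t:\gamma_t<0\}$, and then start the rule $\tau_X$ with the inputs*

$$\tilde L_t=E_t\sum_{s\ge t}\gamma_s^+,\qquad\tilde R_t=E_t\sum_{s\ge t}\gamma_s^-,\qquad\tilde d_t=\gamma_t^-.$$

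*The loss is at most $E[\ell(\tilde L_\nu,\tilde R_\nu);\nu<\infty]$.*

In the monotone case of Chow and Robbins (1961), waiting never regains its advantage. Then $\tilde L_\nu=0$, and this rule is optimal.

## 4. Computational Results

The figures in this section are evaluations of the formulas above. They use no clinical data.

### 4.1. Computing the Score

The score is unchanged if the three forecasts in a period are multiplied by a common positive number. They may therefore be expressed in current life years. Without discounting, and when posttransplant prognosis is stable, $d_t$ is $R_t$ times the probability of dying during the next period.

Step (5) is a one-dimensional search over an interval. For $y\ge1/e$ it has the closed form

$$c_t=\min\{1,\ yL/(L-d)\},\tag{7}$$

with $c_t=1$ when $d\ge L$.

### 4.2. Numerical Examples

Table 2 shows how the minimax loss depends on the initial prognosis. Because $V^*\ge R_0$, its last row also bounds the loss as a percentage of the optimum.

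**Table 2. Score Floor and Minimax Loss**

| $R_0/L_0$ | $\le1.458$ | 1.5 | 1.75 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| Floor in (4) | 0 | 0.028 | 0.193 | 0.368 | 0.368 | 0.368 |
| $100\,\ell/R_0$ | 21.4 | 21.4 | 20.4 | 18.4 | 9.2 | 4.6 |

Consider a patient who expects 12 years of life with a transplant and 2 years without one, and whose monthly mortality is 2%. Then $d=0.24$ years. The score rises to $1/e$ and is multiplied by about $1.136$ at each monthly review while these forecasts persist. It reaches one at the eighth review. Under any disease process consistent with our assumptions, her expected loss is at most $2/e\approx0.74$ years.

## 5. Summary and Future Work

We have found the minimax rule for timing a transplant from prognoses. Under (As1) and (As2), a randomized control limit on one explicit score secures more than 82% of the optimal expected reward. In the worst case, the remainder cannot be recovered from expected outcomes of fixed transplant dates. The proofs apply to any irreversible decision with the reward structure (1).

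These are worst-case guarantees, and a well-specified progression model can do better for a particular disease. An empirical study could calibrate a deterministic limit on the urgency score and compare it with limits on existing clinical scores. Two theoretical questions remain. One is the minimax loss when cadaveric offers are accepted or declined jointly with the living-donor decision. The other is how much the guarantee improves if prognoses are known to change slowly.

## Appendix

We first record some properties of $u$. Because $\int_{1/e}^1e^s\,ds/s>e^{1/e}$, we have $g(1/e)<0$, and so $v_*>1/e$. Because $g'(v)=e^{v-2}(1+1/v)$, the slope of $u$ at $g(v)$ is $v/(1+v)$ for $v_*\le v<1$. Its slope above $1/e$ is one. Hence $u$ is increasing and convex, $\kappa\le u\le1$, and $u(x)\ge x$.

Comparing these slopes with $z/R$ shows that, in both cases of Definition 2,

$$y\ \text{ minimizes }\ u(x)R-xz\ \text{ over }x\in[c,1].\tag{A1}$$

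This also gives the explicit form of (6).

For $0\le c<b\le1$, define

$$m_b(x)=\exp\int_x^b\frac{ds}{u(s)},\qquad\alpha(b,c)=u(c)[m_b(c)-1],\qquad\beta(b,c)=\int_c^bm_b(x)\,dx.$$

Set $\alpha=\beta=0$ when $b\le c$. Both functions are nonnegative and Lipschitz on $[0,1]^2$. Write

$$J(b,c;R,L)=\alpha(b,c)R-\beta(b,c)L.$$

Let $\bar b(c)=g^{-1}(c)$ for $c\le1/e$, and $\bar b(c)=1$ otherwise.

**Lemma 1.** *Let $R,L\ge0$ and $z=R-L$.*

*(a) If $z\le0$, then $J(b,c;R,L)\le0$.*

*(b) $J(\bar b(c),c;R,L)\ge z-u(c)R$.*

*(c) If $c\le1/e$, $z\ge\bar b(c)L$, and $v_*\le b\le\bar b(c)$, then $J(b,c;R,L)\le z-u(c)R$.*

**Proof of Lemma 1.** For $c<b$, differentiation in $c$ gives $\alpha=\int_c^b[m_b-u'(m_b-1)]\,dx\le\beta$. This proves (a).

Let $c=g(v)$, $b\ge1/e$, and $\theta=b/v$. The substitution $x=g(s)$ gives

$$\int_c^b\frac{dx}{u(x)}=(1-v-\ln v)+(1+\ln b),$$

so that $u(c)m_b(c)=\theta$. The same substitution gives

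$$\beta(b,c)=\int_v^1\frac bs\Big(1+\frac1s\Big)ds+\int_{1/e}^b\frac bx\,dx=\theta+b\ln\theta.$$

Therefore

$$J(b,c;R,L)=\theta z-vL\,\theta\ln\theta-u(c)R.\tag{A2}$$

Taking $\theta=1$ proves (b) for $c\le1/e$. For $c>1/e$, we have $J(1,c;R,L)=(1-c)R-L\ln(1/c)\ge z-cR$.

Part (c) follows from (A2), because $vL\le z$ and $0\le-\theta\ln\theta\le1-\theta$ for $\theta\le1$. □

**Lemma 2.** *Suppose $z>0$, and let $y$ and $c_t$ be given by (4) and (5). For every $b\in[0,1]$,*

$$J(b,y;R,L)\le(c_t-y)z+J(b,c_t;R-d,L).$$

**Proof of Lemma 2.** The claim is immediate if $b\le y$. Otherwise, let $\Lambda(x)=u(y)R+(x-y)z$. By (A1), $\Lambda(x)\le u(x)R$ for $x\ge y$. On $[y,b]$, put

$$F(x)=m_b(x)\Lambda(x)-\beta(b,x)L-u(y)R.$$

Then $F(y)=J(b,y;R,L)$ and $F'=m_b\,(R-\Lambda/u)\ge0$.

If $b\le c_t$, the claim follows from $F(b)=(b-y)z$. If $c_t<b$, then $c_t<1$, so (5) holds with equality: $\Lambda(c_t)=u(c_t)(R-d)$. In that case $F(c_t)$ equals the right side of the claim. □

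**Proof of Theorem 1.** Let $\Delta_t=c_t-c_{t-1}$. By (1),

$$V(\tau_X)=L_0+E\sum_t\Delta_tz_t.$$

Fix a competing stopping time $\sigma$. By conditioning on its randomization, we may take it to be nonrandomized.

For $t\ge\sigma$ we define a number $b_t$. If $z_s\le0$ for some $s\in[\sigma,t]$, set $b_t=0$. Otherwise, with $y$ as in period $t$, set $b_t=\bar b(y)$ if $t=\sigma$ or $y>c_{t-1}$, and set $b_t=b_{t-1}$ in the remaining case. Until it is set to zero, $b_t$ is nondecreasing and lies in $[v_*,\bar b(c_t)]$.

Let $p_0=q_0=0$, and define the bounded, $\mathcal F_t$-measurable coefficients

$$(p_{t+1},q_{t+1})=\begin{cases}(-u(c_t),\,0),&t<\sigma,\\(\alpha(b_t,c_t),\,\beta(b_t,c_t)),&t\ge\sigma.\end{cases}$$

Put

$$B_t=(\Delta_t-\mathbf 1_{\{\sigma=t\}})z_t+p_{t+1}(R_t-d_t)-q_{t+1}L_t.$$

We claim that on every path

$$B_0\ge-\ell(L_0,R_0),\qquad B_t\ge p_tR_t-q_tL_t\quad(t\ge1).\tag{A3}$$

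Write $c=c_{t-1}$ and $M=u(y)R-(y-c)z$. By (A1), $M\le u(c)R$, and $M=\ell(L_0,R_0)$ when $t=0$. For $t\le\sigma$ it therefore suffices to show $B_t\ge-M$.

*Case $t<\sigma$.* If $z>0$, the inequality $B_t\ge-M$ is (5). If $z\le0$, then $B_t=-u(c)(R-d)\ge-M$.

*Case $t=\sigma$.* If $z\le0$, then $B_t=-z\ge0\ge-M$. If $z>0$, Lemmas 2 and 1(b) give

$$B_t\ge(y-c)z-z+J(\bar b(y),y;R,L)\ge-M.$$

*Case $t>\sigma$.* We must show $B_t\ge J(b_{t-1},c;R,L)$.

- If $b_{t-1}=0$, this follows from $\Delta_tz\ge0$.
- If $z\le0$, it is Lemma 1(a).
- If $b_{t-1}>0$, $z>0$, and $y=c$, it is Lemma 2.

In the remaining situation, $c<y\le1/e$ and $z\ge\bar b(y)L\ge\bar b(c)L$. Applying Lemma 1(c), (A1), Lemma 1(b), and Lemma 2 in turn,

$$\begin{aligned}J(b_{t-1},c;R,L)&\le z-u(c)R\\&\le(y-c)z+z-u(y)R\\&\le(y-c)z+J(b_t,y;R,L)\le B_t.\end{aligned}$$

This proves (A3).

Now $E_tR_{t+1}=R_t-d_t$, $E_tL_{t+1}\le L_t$, and $q_{t+1}\ge0$. Taking expectations in (A3) and summing gives

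$$E\sum_{t<n}(\Delta_t-\mathbf 1_{\{\sigma=t\}})z_t+E[p_nR_n-q_nL_n]\ge-\ell(L_0,R_0).$$

The second expectation tends to zero by (As1). The first tends to $V(\tau_X)-V(\sigma)$ by dominated convergence, because $L$ and $R$ are nonnegative supermartingales and so $E|z_\tau|\le L_0+R_0$ for every $\tau$. This proves the first assertion.

The mixed rule has value at least $[\kappa R_0+(V^*-\kappa R_0)]/(1+\kappa)=V^*/(1+\kappa)$. □

The lower bound requires one more property of $J$.

**Lemma 3.** *Let $L>0$, $v=z/L>v_*$, and $y=g(\min\{v,1\})$. The solution of*

$$\Gamma'=\Gamma/u-L,\qquad\Gamma(y)=u(y)R,$$

*satisfies $\Gamma\le z$ on $[y,1]$.*

**Proof of Lemma 3.** The solution is $\Gamma(x)=u(y)R+J(x,y;R,L)$.

If $v\ge1$, then $\Gamma(x)=x[R-L\ln(ex)]$. Its derivative is at least $R-2L\ge0$, and $\Gamma(1)=z$.

If $v<1$, then (A2) gives $\Gamma(x)=z(\theta-\theta\ln\theta)$ for $x\ge1/e$, where $\theta=x/v$. Since $v>1/e$, we obtain $\Gamma(v)=z$ and $\Gamma'(v)=0$. The function $m_1(\Gamma-uL)$ has the sign of $\Gamma'$, and it is strictly decreasing because its derivative is $-m_1u'L$. Hence $\Gamma$ is maximized at $v$. □

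**Proof of Theorem 2.** Fix a prognostic rule $\tau$, a number $k\in[0,\kappa]$, and a large integer $N$. Put

$$n=\lceil\sqrt N\rceil,\qquad\eta=L_0/N,\qquad\delta=R_0/n,\qquad\zeta=(n+1)\eta.$$

A *course* is a deterministic sequence $R_0,\ldots,R_{N-1}$ with $R_{t+1}\in\{R_t,(R_t-\delta)^+\}$. The patient earns $\eta$ per period and dies at time $N$, so $L_t=(N-t)\eta$. Each course is an LDM with $P(h+1\mid h)=1$, $r(h,W)=\eta$, $r(h,T)=R_{h-1}$, and $\lambda=1$. It has all the properties listed in the theorem.

A *node* is an initial segment $(R_0,\ldots,R_t)$ of a course. It determines everything the rule has seen before time $t$. It therefore determines

$$c=(1+k)\Pr(\tau<t)-k,\qquad G=(1+k)\sum_{s<t}z_s\Pr(\tau=s).$$

For a complete course, let $G_{\rm end}$ be the corresponding sum over all times, and let $S=\max_tz_t^+-G_{\rm end}$. By (1),

$$V^*-(1+k)V(\tau)=S-kL_0.\tag{A4}$$

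Extend $u$ linearly to $[-k,0]$ with slope $v_*/(1+v_*)$. It remains increasing and convex. At a node with current values $L,R,z$, define

$$\Pi=\min_{c\le x\le1}\{u(x)R-(x-c)z\}-G.$$

Call the node *late* if $x=c$ is not a minimizer. Let $\Pi^*$ be the maximum of $\Pi$ over the finitely many nodes. We will find a course with

$$S\ge\Pi^*-O(N^{-1/2}),\tag{A5}$$

where the implied constant depends only on $L_0$ and $R_0$.

*Step 1: Hold $R$ constant.* One such move takes $(c,z,G)$ to $(c',z+\eta,G+(c'-c)z)$, with $c'\ge c$. The new value of $\Pi$ is

$$\min_{c'\le x\le1}\{u(x)R-(x-c)z-(x-c')\eta\}-G.$$

Thus $\Pi$ does not decrease if the new node is not late, and it decreases by at most $2\eta$ otherwise.

Start from a maximizing node and hold $R$ constant until first reaching a node that is late or has $L\le\zeta$. This may be the starting node. From now on, $c,G,L,R,z,\Pi$ refer to the node reached. We have $\Pi\ge\Pi^*-2\eta$.

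If $L\le\zeta$, keep $R$ constant to the end. Then $\max_tz_t^+\ge R-\eta$ and $G_{\rm end}\le G+(1-c)R$. Taking $x=1$ in the definition of $\Pi$ gives $\Pi\le cR-G+2\zeta$. Hence $S\ge\Pi-\eta-2\zeta$, which proves (A5) in this case.

*Step 2: Let $R$ fall.* Otherwise the node is late and $L>\zeta$. Lateness implies $v=z/L>v_*$, and the minimizer is $y=g(\min\{v,1\})>c$. So

$$\Pi=u(y)R-(y-c)z-G.$$

Let $R$ fall by $\delta$ each period until it reaches zero. Because $L>\zeta$, there is time for $n$ moves. Denote the values after $j$ moves by $c^j,G^j,R^j,z^j$, for $0\le j\le n$. Then $z^j\le R^j-L+\zeta$. Also $R^n=0$, so $G_{\rm end}\le G^n$.

Set $\rho(x)=R^j$ for $x\in(c^j,c^{j+1}]$. Let $b=\max\{y,c^n\}$, and define

$$\Lambda(x)=u(y)R+\int_y^x[\rho(s)-L]\,ds,\qquad y\le x\le b.$$

We have $G^j-G\le\int_c^{c^j}(\rho-L)\,ds+2\zeta$. Since $\rho-L\le z$ and $z>0$, it follows that

$$G^j\le\Lambda(\max\{y,c^j\})-\Pi+2\zeta.\tag{A6}$$

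In particular,

$$S\ge z-\Lambda(b)+\Pi-2\zeta.\tag{A7}$$

*Step 3: Bound $\Lambda$.* The slope of $u$ to the right of $y$ is at least $z/R$. Moreover, $zR^j/R\ge R^j-L\ge z^j-\zeta$. Consequently, whenever $c^j\ge y$, the value of $\Pi$ at node $j$ is at least $u(c^j)R^j-\zeta-G^j$.

That value is at most $\Pi^*\le\Pi+2\eta$. Using (A6) and $R^{j-1}\le R^j+\delta$, we obtain

$$u(c^j)R^{j-1}\le\Lambda(c^j)+\xi,\qquad\xi=2\eta+3\zeta+\delta.\tag{A8}$$

On each nonempty interval $[\max\{y,c^{j-1}\},c^j]$, the function $u(x)R^{j-1}-\Lambda(x)$ is convex. It is at most $\xi$ at the right endpoint by (A8). At the left endpoint it is at most zero if that endpoint is $y$. Otherwise it is at most $\xi$ there, by (A8) for $j-1$ and $R^{j-1}\le R^{j-2}$. Therefore, almost everywhere on $[y,b]$,

$$\Lambda'=\rho-L\le(\Lambda+\xi)/u-L.$$

Since $u\ge\kappa$ on this interval, Grönwall's inequality and Lemma 3 give

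$$\Lambda(b)\le\Gamma(b)+\xi e^{1/\kappa}\le z+\xi e^{1/\kappa}.$$

Together with (A7), this proves (A5).

*Step 4: Evaluate the root.* At the root, $c=-k$ and $G=0$. By (A4) and (A5), some course satisfies

$$V^*-(1+k)V(\tau)\ge\min_{-k\le x\le1}\{u(x)R_0-xz_0\}-kR_0-O(N^{-1/2}).\tag{A9}$$

For $k=0$, this is the first assertion. For the second, take $R_0=(1+v_*)L_0$. The minimum is then attained at $x=0$, so the right side of (A9) equals $(\kappa-k)R_0-O(N^{-1/2})$. For every $k<\kappa$, this is positive when $N$ is large. □

**Proof of Theorem 3.** We slow down the courses above so that the additional forecasts reveal nothing. Fix $N$, a small $\epsilon>0$, and $R_0=(1+v_*)L_0$.

Call $\omega=(R_0,\ldots,R_{t+1})$ a *stage* of depth $t$, for $0\le t<N$, with $R_N=0$. A stage is exactly what a prognostic rule knows about a course at time $t$. It has at most two successors, and they share the values $(L_{t+1},R_{t+1})$.

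For each course we construct a model that passes through its stages. We specify the pairs $(a,d)$ and define the transplant reward to be the expected sum of present and future values of $d$. All sequences below are nonnegative and summable, so (As1) and (As2) hold.

In a stage $\omega$ of depth $t$, each period has $(a,d)=\mu_t(\eta,R_t-R_{t+1})$, and the stage ends after that period with probability $\mu_t$. Death follows the last stage. Let $\pi_\omega$ be the sequence of expected present and future pairs $(a,d)$, as seen from stage $\omega$.

The transitions between stages are defined by backward induction. Let $\bar\pi_\omega$ be the coordinatewise maximum of $\pi_{\omega'}$ over all successors $\omega'$ of $\omega$. When $\omega$ ends, the model moves with probability $1-\epsilon$ to the next stage $\omega'$ of its course. With probability $\epsilon$, it enters a deterministic side branch in which $(a,d)$ runs through the sequence

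$$[\bar\pi_\omega-(1-\epsilon)\pi_{\omega'}]/\epsilon.$$

The expected sequence after $\omega$ ends is then $\bar\pi_\omega$ for every course. Thus $\pi_\omega$, and with it every forecast shown to the rule, depends only on $\omega$.

Let $f_t(s)=\mu_t(1-\mu_t)^s$. Let $e_t$ be the largest $\ell^1$ distance between $\pi_\omega$ and $(L_t,R_t)f_t$ over stages of depth $t$, so that $e_{N-1}=0$. If a fixed summable sequence is delayed by a geometric time with parameter $\mu_t$, its mean approaches its sum times $f_t$ in $\ell^1$ distance as $\mu_t\to0$. Hence $e_t\le2e_{t+1}+o(1)$. Choosing $\mu_{N-2},\ldots,\mu_0$ successively small enough makes every $e_t\le\epsilon$.

In each stage, $L$, $R$, and $z$ are now within $\epsilon$ of their course values. Side branches have total probability at most $N\epsilon$, and on them $L+R\le L_0+R_0+4$.

Any rule that sees all the forecasts induces a prognostic rule on courses. The induced rule simulates the stage durations, supplies the forecasts determined by $\pi_\omega$, and transplants at $t$ if the given rule does so in the stage of depth $t$. By (1), the two rules' values differ by $O(N\epsilon)$, and so do the two optimal values. Apply (A9), whose error is uniform over rules. Let $\epsilon\to0$ and then $N\to\infty$. □

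**Proof of Theorem 4.** The proof of (A3) is pathwise. It therefore holds for the estimates, with $c_t,b_t,p_t,q_t$ all computed from them.

The expression $B_t-p_tR_t+q_tL_t$ is linear in $(R_t,L_t,d_t)$. Its coefficient on $d_t$ is bounded. Its coefficients on $R_t$ and $L_t$ are at most

$$w_t=\Delta_t+\mathbf 1_{\{\sigma=t\}}+|p_{t+1}-p_t|+|q_{t+1}-q_t|$$

in absolute value. The sequence $c_t$ is monotone, $b_t$ is monotone apart from one reset, and $u,\alpha,\beta$ are Lipschitz. Hence $\sum_tw_t\le C_1$ on every path, for an absolute constant $C_1$.

Replacing the estimates by the true forecasts changes the sum of these expressions by at most

$$\epsilon\sum_t[w_t(L_t+R_t)+C_2d_t],$$

with $C_2$ absolute. We have $E\sum_td_t=R_0$. Apply optional stopping at the first time that $\sum_{s\le t}w_s$ exceeds $x$, and integrate over $x\in[0,C_1]$. This gives $E\sum_tw_t(L_t+R_t)\le C_1(L_0+R_0)$.

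Finally, $\ell$ is homogeneous, and it is nondecreasing in both arguments because $u(x)\ge x$. So $\ell(\hat L_0,\hat R_0)\le(1+\epsilon)\ell(L_0,R_0)$. The summation in the proof of Theorem 1 completes the argument. □

**Proof of Proposition 5.** (a) Let $\tau$ be the stated rule, so that $z_\tau\ge0$, and let $\sigma$ be any policy. On $\{\sigma<\tau\}$, we have $z_\sigma\le(\varphi-1)L_\sigma$. On the complementary event, optional stopping gives $E[z_\sigma;\sigma\ge\tau]\le E[R_\tau;\sigma\ge\tau]$. Also, $R_\tau\ge\varphi L_\tau$ is equivalent to $R_\tau\le\varphi z_\tau+(\varphi-1)L_\tau$. Hence

$$Ez_\sigma\le\varphi Ez_\tau+(\varphi-1)EL_{\sigma\wedge\tau}\le\varphi Ez_\tau+(\varphi-1)L_0.$$

By (1), $V(\sigma)\le\varphi V(\tau)$.

For sharpness, take the course with $L_0=1$ and $R_0=\varphi$ in which $R$ falls from the start. If a deterministic rule does not transplant while $R_t>0$, it earns at most $1$, whereas $V^*\ge\varphi$. If it transplants at some $R_t>0$, hold $R$ constant from time $t+1$ onward. The rule then earns $R_t+o(1)$, whereas $V^*\ge R_t+1-o(1)$. In both cases the fraction is at most $1/\varphi+o(1)$.

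(b) Draw $x$ with density $1/x$ on $[1/e,1]$, and let $\tau$ be the first time that $z_t\ge xR_t$. For fixed $x$, optional stopping gives

$$Ez_\tau\ge xER_\tau\ge xE[R_\sigma;z_\sigma\ge xR_\sigma].$$

Averaging over $x$ yields $Ez_\tau\ge E(z_\sigma-R_\sigma/e)^+\ge Ez_\sigma-R_0/e$. Transplanting immediately with probability $1/(e+1)$, and otherwise using $\tau$, gives the fraction $e/(e+1)$.

For sharpness, take $L_0=1-1/e$, with $N$ periods of reward $\eta=L_0/N$. Let $R_t=1$ through a last date $D<N$, and $R_t=0$ afterward. Average over these deterministic instances with $\Pr(D\ge t)=1/(1+et\eta)$.

A rule that does not see $d_t$ learns nothing before the drop. Planning to transplant at $t$ gains at most $(1/e+t\eta)\Pr(D\ge t)=1/e$ over $L_0$, so the rule's average value is at most $1$. As $N\to\infty$, the average of $V^*$ tends to

$$L_0+\frac1e+\int_{1/e}^1\frac{dx}{ex}=1+\frac1e.\qquad\square$$

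**Proof of Corollary 6.** Telescoping and (As1) give $V(\sigma)=R_0+E\sum_{t<\sigma}\gamma_t$. Thus replacing $\sigma$ by $\max\{\sigma,\nu\}$ cannot reduce its value.

The model with waiting rewards $\gamma_t^+$ and transplant rewards $\tilde R_t$ satisfies (As1) and (As2). Its forecasts are $(\tilde L_t,\tilde R_t,\tilde d_t)$, and it gives $\sigma$ the value $\tilde R_0+E\sum_{t<\sigma}\gamma_t$. Every policy therefore has the same loss in both models. Apply the proof of Theorem 1 from time $\nu$, conditionally on $\mathcal F_\nu$. □
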